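# Harmonic model predictive control of polynomial size for systems with few resonances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the optimization problem of a predictive controller must be for its domain of attraction to be nearly maximal. We consider stabilizable linear systems without disturbances, subject to $n_z$ two-sided constraints that define a bounded set. We assume that the lightly damped poles of an associated linear quadratic regulator are generated by $r$ base frequencies, up to a quality factor $q$. Using damped harmonics as the artificial reference, we obtain a recursively feasible and exponentially stabilizing controller for set-point tracking. Its domain of attraction contains the maximal control invariant set of the constraints tightened by $\varepsilon$. With prediction horizon one, it solves a second order cone program of size $(n_zq/\varepsilon)^{O(r+1)}$, which is a quadratic program if $r=0$. For fixed $r$, the size is thus polynomial in the dimensions and independent of the time scales. We also bound the closed-loop cost, and prove that in the worst case every second order cone formulation needs size $(n_zq/\varepsilon)^{\Omega(r)}$.

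## I. Introduction

The domain of attraction of a model predictive control (MPC) law cannot exceed the maximal control invariant set of the system. The usual way to approach this limit is to lengthen the prediction horizon, but the required length grows with the ratio between the slowest time constant and the sample time. Invariant sets built from multi-step or eventually periodic input sequences [4]–[6] also need a number of steps that depends on the dynamics. General polytopic approximations grow exponentially with the dimension [7], and exact computation of the maximal set is coNP-hard [8].

MPC for tracking enlarges the domain of attraction by optimizing over an artificial steady state [2], [3]. Krupa, Limon and Alamo [1] replaced this steady state by a sinusoid. Their harmonic MPC (HMPC) constrains an infinitely long trajectory with a number of cone constraints that does not depend on its period. On a ball and plate system, it performs like a controller with a much longer horizon. Their work leaves open how close to the maximal domain harmonic references can come, at what cost, and with which frequencies.

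This paper shows that the cost is governed by the number $r$ of independent resonant frequencies of the constrained system, in the sense of Definition 1. For stabilizable linear systems with $n_z$ two-sided constraints defining a bounded set, we prove the following.

- A controller with damped harmonic references, of size $(n_zq/\varepsilon)^{O(r+1)}$, stabilizes every state from which the $\varepsilon$-tightened constraints can be satisfied forever (Theorems 1 and 2).
- For admissible set-points and a large offset weight, its closed-loop cost is at most $(1+\varepsilon\sqrt\kappa)^2$ times the infinite-horizon optimum under the tightened constraints. Here $\kappa$ measures the conditioning of the cost weights and does not depend on the dynamics (Theorem 2).
- No second order cone formulation, harmonic or otherwise, improves the exponent by more than a constant factor in the worst case (Theorem 3).

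For instance, a chain of $n$ Euler-discretized integrators with bounds on each state and on the input needs only a quadratic program of size polynomial in $n/\varepsilon$. This holds for all bounds and sample times. Our constants are large, so these results describe the complexity of the problem and are not tuning rules.

Besides [1], the closest work is that of Muehlebach and D'Andrea [9]. They parameterize infinite-horizon trajectories by shift-invariant decaying basis functions, obtain recursive feasibility, and prove convergence as the basis grows. We use the same kind of parameterization. What we add is a basis of polynomial size that works uniformly over time scales, and an exactly invariant constraint description of polynomial size. We know of no earlier bound of this kind.

The proofs use Potapov's factorization [10], the peak gain bound of Boyd and Doyle [11], and Bochner–Fejér averaging. They also use the approximation of norms through high powers, as in Barvinok [12]. The lower bound rests on [14]–[17].

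Section II states the problem and Section III recalls HMPC. Section IV presents the controller and its guarantees. Section V gives the lower bound, Section VI discusses the selection of the frequencies, and Section VII concludes. The proofs are in the appendix.

*Notation.* The Euclidean norm is $\|\cdot\|$, and $\|x\|_Q^2\doteq x^\top Qx$. For a sequence $f$, we write $\|f\|_\infty\doteq\sup_t\|f(t)\|$, $\|f\|_2^2\doteq\sum_t\|f(t)\|^2$ and $(\sigma f)(t)\doteq f(t+1)$. The larger of the two induced norms of an operator is $|||\cdot|||$, and $[X,Y]\doteq XY-YX$. For $|\mu|<1$, let $b_\mu(\zeta)\doteq(\zeta-\mu)/(1-\bar\mu\zeta)$. Functions of $\sigma$ are defined by their power series. The *size* of a second order cone program (SOCP) is the number of its scalar variables and linear constraints plus the dimensions of its cones.

## II. Problem formulation

Consider a stabilizable system
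$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m,\tag{1}$$
subject to $z_m\le Cx_k+Du_k\le z_M$, where $z_m<z_M$ in $\mathbb R^{n_z}$. We assume that this constraint set is bounded. Then $H\doteq[C\ D]$ has full column rank and $n+m\le n_z$.

We write $y=(x,u)$ and scale the rows so that every constraint interval has length 2. With $\bar z\doteq(z_m+z_M)/2$, let
$$\mathcal Z_\varepsilon\doteq\{y:\ |(Hy-\bar z)_{(i)}|\le1-\varepsilon,\ i=1,\dots,n_z\}.$$
The actual constraint set is $\mathcal Z_0$.

Let $\mathcal X_\varepsilon$ be the maximal control invariant set for $\mathcal Z_\varepsilon$, that is, the set of initial states of trajectories that stay in $\mathcal Z_\varepsilon$. If $\bar z=0$, then $\mathcal X_\varepsilon=(1-\varepsilon)\mathcal X_0$. We fix $\varepsilon\in(0,1/2]$ with $\mathcal X_\varepsilon\neq\emptyset$. The set $\mathcal S_\varepsilon$ of steady states in $\mathcal Z_\varepsilon$ is then nonempty, since it contains the limit points of the time averages of any such trajectory.

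The objective is to track a set-point $y_r=(x_r,u_r)$. Given positive definite $Q$ and $R$, let $\|y\|_*^2\doteq\|x\|_Q^2+\|u\|_R^2$. We denote by $J_\varepsilon(x)$ the infimum of $\sum_{k\ge0}\|y_k-y_r\|_*^2$ over the trajectories in $\mathcal Z_\varepsilon$ that start at $x$. We denote by $\kappa$ the ratio of the largest to the smallest value of $\|y\|_*^2/\|Hy\|^2$.

Let $K$ be the gain of the linear quadratic regulator (LQR) with stage cost $\|Hy\|^2$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A+BK$. We order them so that $\alpha_i\doteq1-|\lambda_i|$ satisfies $\alpha_1\ge\dots\ge\alpha_n>0$.

**Definition 1.** The system *has $r\ge0$ base frequencies with quality factor $q\ge1$* if there is $w\in\mathbb R^r$ with the following property. For each $i$, some $l\in\mathbb Z^r$ with $\sum_j|l_{(j)}|\le q$ satisfies
$$|\lambda_i-\omega_l|\le q\,\alpha_i,\qquad\text{where }\omega_l\doteq e^{\mathrm i\langle l,w\rangle}.\tag{2}$$
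For $r=0$, this reads $|\lambda_i-1|\le q\alpha_i$.

Every system satisfies the definition with $q=1$ and $r\le\lceil n/2\rceil$, by taking for $w$ the arguments of the poles in $(0,\pi]$. We therefore assume $r\le n$. We call a quantity *moderate* if it is at most $(n_zq/\varepsilon)^{c(r+1)}$ for an absolute constant $c$.

## III. Harmonic MPC with a single frequency

In [1], the terminal predicted state must lie on an admissible trajectory of the form $y_e+y_s\sin(wt)+y_c\cos(wt)$. Each constrained signal is then $f(t)=f_e+f_s\sin(wt)+f_c\cos(wt)$, and the cone constraints amount to a bound on
$$|f_e|+\sqrt{f_s^2+f_c^2}.$$
This expression dominates $\|f\|_\infty$ and is unchanged by the shift, which gives recursive feasibility.

Adding undamped harmonics cannot give a nearly maximal domain with a fixed horizon. Take $x_{k+1}=(1-h)x_k+h^2u_k$ with $|x|,|u|\le1$ and small $h>0$. Every admissible sum of sinusoids has $|x|\le h$, and reaching this interval from $x=1/2$ takes at least $(1/2-h)/(2h)$ steps. We therefore use damped harmonics, and we need a tight replacement for the expression above.

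## IV. Damped harmonic MPC for tracking

Let $G\doteq2n+1$ and
$$\delta\doteq\frac{\varepsilon}{4\sqrt{n_z}},\quad\eta\doteq\Big(\frac{\delta}{14qG^5}\Big)^2,\quad d\doteq\Big\lceil\frac2{\eta^2}\Big\rceil,\quad L\doteq\Big\lceil\Big(\frac{20nG^2d^r}{\eta^2\delta}\Big)^4\Big\rceil.$$
With $\rho_j\doteq1-\eta\alpha_j$, define
$$\Sigma\doteq\{\rho_i\rho_j^a\omega_l:\ 1\le i\le j\le n,\ a=0,\dots,L-1,\ l\in\{-d,\dots,d\}^r\},$$
$$\chi(\zeta)\doteq\det(\zeta I-A-BK)\prod_{\mu\in\Sigma}(\zeta-\mu).$$
Our space of damped harmonics is the set $\mathcal V$ of real sequences on $t\ge0$ with $\chi(\sigma)f=0$. Its dimension $n_v=\deg\chi$ is moderate.

The first lemma states that $\mathcal V$ reproduces an averaged version of any bounded trajectory, without changing the initial state.

**Lemma 1.** *There is a nonnegative matrix $\mathcal A=(\mathcal A_{ts})_{t,s\ge0}$, with row sums at most $1$ and column sums at most $1+\delta$, that has the following property. For every bounded trajectory $y$ of (1), there is a trajectory $\hat y$ with the same initial state and all components in $\mathcal V$ such that*
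$$\|H(\hat y-\mathcal Ay)\|_\infty\le\delta\|Hy\|_\infty,\qquad\|H(\hat y-\mathcal Ay)\|_2\le\delta\|Hy\|_2.$$

*Proof.* See Appendix B.

The second lemma provides the cone constraints. Let $\mathbb R\oplus\mathcal V$ be the space obtained by adding the constant sequences to $\mathcal V$.

**Lemma 2.** *There is a norm $\mathcal N$ on $\mathbb R\oplus\mathcal V$ such that*
$$\|f\|_\infty\le\mathcal N(f)\le(1+\varepsilon/2)\|f\|_\infty,\qquad\mathcal N(\sigma f)\le\mathcal N(f).$$
*The constraint $\mathcal N(f)\le1$ has an SOCP description of moderate size. If $r=0$, it can be taken to consist of a moderate number of linear inequalities.*

*Proof.* See Appendix C.

Let the vector $\phi(t)$ collect a basis of $\mathcal V$, so that $\phi(t+1)=\Lambda\phi(t)$ for a Schur stable matrix $\Lambda$. The artificial reference is
$$y_h(t)=y_e+\big(X_H\phi(t),\,U_H\phi(t)\big),\qquad t\ge0,$$
with decision variables $y_e=(x_e,u_e)$, $X_H$ and $U_H$. The offset cost is $V_O(y_e)\doteq\|x_e-x_r\|_{T_e}^2+\|u_e-u_r\|_{S_e}^2$, with $T_e$ and $S_e$ positive definite.

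Given a horizon $N\ge1$ and the current state $x$, the controller applies the first input of the solution of
$$\begin{aligned}\min\ &\sum_{j=0}^{N-1}\|y_j-y_e\|_*^2+\sum_{t\ge0}\|y_h(t)-y_e\|_*^2+V_O(y_e)\\ \text{s.t. }&x_0=x,\quad x_{j+1}=Ax_j+Bu_j,\quad y_j\in\mathcal Z_0,\quad0\le j<N,\\&x_N=x_e+X_H\phi(0),\quad y_e\in\mathcal S_\varepsilon,\quad X_H\Lambda=AX_H+BU_H,\\&\mathcal N\big((Hy_h-\bar z)_{(i)}\big)\le1,\quad i=1,\dots,n_z.\end{aligned}\tag{3}$$
The infinite sum is a positive definite quadratic form in $(X_H,U_H)$. We denote by $\mathcal F$ the set of states for which (3) is feasible. It does not depend on the set-point.

**Theorem 1 (Recursive feasibility and stability).** *If $x_0\in\mathcal F$, the closed loop stays in $\mathcal F$ and satisfies the constraints, under arbitrary set-point changes. For a constant set-point, let $y^\circ=(x^\circ,u^\circ)$ minimize $V_O$ over $\mathcal S_\varepsilon$. Then $x^\circ$ is exponentially stable with domain of attraction $\mathcal F$.*

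**Theorem 2 (Size, domain of attraction and performance).** *Under the assumptions of Section II, suppose that the system has $r$ base frequencies with quality factor $q$.*

*(i) For $N=1$, problem (3) is an SOCP of size at most $(n_zq/\varepsilon)^{c(r+1)}$, where $c$ is an absolute constant. Each further prediction step adds $O(n_z)$. If $r=0$, it is a quadratic program.*

*(ii) For every $N\ge1$, the set $\mathcal F$ is control invariant and $\mathcal X_\varepsilon\subseteq\mathcal F\subseteq\mathcal X_0$.*

*(iii) Let $(T_e,S_e)=\tau(Q,R)$. There is $\tau_0$, depending on the problem data, such that for all $\tau\ge\tau_0$, $y_r\in\mathcal S_\varepsilon$ and $x_0\in\mathcal X_\varepsilon$, the closed loop satisfies*
$$\sum_{k\ge0}\|y_k-y_r\|_*^2\le(1+\varepsilon\sqrt\kappa)^2J_\varepsilon(x_0).$$

*Proof.* Both theorems are proved in Appendix D.

## V. Comparison with other conic formulations

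The exponential dependence on $r$ is not caused by the harmonic parameterization. It persists even if invariance, stability and performance are not required.

**Theorem 3 (Lower bound).** *There is an absolute constant $c'>0$ with the following property. For every $r\ge1$, there are systems as in Section II with $r$ base frequencies, and accuracies $\varepsilon$, for which $n_zq/\varepsilon$ is arbitrarily large and the following holds. If the feasible set of an SOCP projects onto a set $\mathcal Y$ with $\mathcal X_\varepsilon\subseteq\mathcal Y\subseteq\mathcal X_0$, then its size is at least $(n_zq/\varepsilon)^{c'r}$.*

*Proof.* See Appendix E.

Hence, for $r\ge1$, the worst-case size is $(n_zq/\varepsilon)^{\Theta(r)}$. The systems in the proof are stable and have $B=0$, so the obstruction is already present in the free response.

## VI. Selection of the base frequencies

Definition 1 gives a rule for choosing $w$. Suppose that $\lambda=e^{sh}$ is the sampled version of a pole $s$ with damping ratio at least $1/q$. Then
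$$|1-\lambda|\le\int_0^h|s|e^{t\operatorname{Re}s}\,dt\le q(1-|\lambda|).$$
Such a pole needs no frequency, however slow it is. The vector $w$ only has to generate the arguments of the remaining LQR poles, within the tolerance (2). Repeated resonances and overtones of order at most $q$ share one base frequency.

**Example 1.** Consider the chain $x_{(i)}^+=x_{(i)}+hx_{(i+1)}$, $i=1,\dots,n$, where $x_{(n+1)}=u$, with arbitrary finite bounds on each variable. By the return difference identity, each LQR pole satisfies $\sum_{k=0}^nc_ks^k=0$, where $s=2-\lambda-1/\lambda$ and all $c_k>0$. Positivity of the coefficients forces $|\arg s|\ge\pi/n$.

Write $\lambda=e^{-2a}$ with $|\operatorname{Im}a|\le\pi/2$, so that $s=-4\sinh^2a$. Then $|\arg\sinh a|\le\pi/2-\pi/(2n)$, and therefore $|\sinh a|\le n\sinh(\operatorname{Re}a)$. This is the inequality $|1-\lambda|\le n(1-|\lambda|)$. Thus $r=0$ and $q=n$ for every $h>0$. The linearized ball and plate system of [1] consists of two such chains, once it is discretized by Euler's method and all its states are bounded.

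**Remark 1.** The construction uses the LQR poles and does not require $\mathcal X_\varepsilon$ to be computed. The open-loop poles cannot be used in their place, because a constrained output with lightly damped zeros can also create a resonance.

## VII. Conclusions

For linear systems with bounded constraints and a fixed number of base frequencies, damped harmonic references give a nearly maximal domain of attraction with horizon one. The optimization problem has size polynomial in $n_zq/\varepsilon$, whatever the time scales of the system. The exponent grows linearly with the number of base frequencies, and no second order cone formulation avoids this in the worst case. We have not optimized the constants or studied numerical conditioning, and both would matter in an implementation.

## Appendix

### A. Collection of properties

We call a causal convolution $U$ *lossless of order $k$* if it has a realization with $\begin{bmatrix}A_0&B_0\\C_0&D_0\end{bmatrix}$ unitary and $A_0\in\mathbb C^{k\times k}$ Schur stable. On two-sided sequences, its inverse is the anticausal convolution $U^*$. The first property is classical [10], [11].

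**Property 1.** *Let $U$ be lossless of order $k$, with impulse response $\theta_t$.*

*(i) $\sum_t\|\theta_t\|\le2k+1$. In the scalar case, $|\theta_t|\le1-|\theta_0|^2$ for $t\ge1$.*

*(ii) $U^*$ is the product of a constant unitary matrix and $k$ factors $I+(b_\mu(\sigma)-1)ee^*$, where $\mu$ runs over the eigenvalues of $A_0$ and each $e$ is a unit vector. Conversely, any product of $k$ such factors is the adjoint of a lossless system of order $k$.*

*Proof.* Both Gramians equal $I$. With Frobenius norms, the Cauchy–Schwarz inequality gives
$$\sum_{t\ge1}\|\theta_t\|\le\sum_{s\ge0}\|C_0A_0^s\|_F\big(\|A_0^sB_0\|_F+\|A_0^{s+1}B_0\|_F\big)\le2k.$$
In the scalar case, $\|B_0\|^2=\|C_0\|^2=1-|\theta_0|^2$ and $\|A_0\|\le1$. This proves (i).

For (ii), make $A_0$ lower triangular by a unitary change of state. The first state equation is $\xi^+=\mu\xi+\sqrt\gamma\,e^*v$, with $\gamma=1-|\mu|^2$ and $\|e\|=1$. With the output $\sqrt\gamma\,\xi e+v-(1+\bar\mu)ee^*v$, it forms a unitary section whose inverse is the stated factor. Removing this section leaves a unitary realization of order $k-1$, and we iterate. Cascading sections proves the converse. ∎

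**Property 2.** *Let $f$ be annihilated by $\prod_{i=1}^k(\sigma-\mu_i)$, with all $|\mu_i|<1$. Let $\varphi$ be analytic on the closed unit disc, and let $E\doteq\bigcup_i\{\zeta:|b_{\mu_i}(\zeta)|\le1/2\}$. Then $\|\varphi(\sigma)f\|_\infty\le12^k\max_E|\varphi|\,\|f\|_\infty$.*

*Proof.* Write $\varphi=\varphi(\mu_1)+\varphi_1b_{\mu_1}$. On $E$ we have $|\varphi_1|\le4\max_E|\varphi|$. This is immediate where $|b_{\mu_1}|\ge1/2$, and follows elsewhere from the maximum principle. The sequence $b_{\mu_1}(\sigma)f$ is annihilated by the other $k-1$ factors and has norm at most $3\|f\|_\infty$. The best constants therefore satisfy $C_k\le1+12C_{k-1}$, with $C_0=0$. ∎

The next property is a Turán-type inequality. Its proof follows the subsampling idea of [13].

**Property 3.** *Let $g$ be annihilated by $\prod_{i=1}^k(\sigma-\mu_i)$, with all $|\mu_i|=1$. Then, for every $T\ge1$,*
$$|g(0)|^2\le\frac{110\,k^6}{T}\sum_{t=0}^{T-1}|g(t)|^2.$$

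*Proof.* We may assume $T>k^3$. Let $\beta=1-1/k$ and
$$P_0(\zeta)=1-\sum_{s=1}^{k^2}(1-\beta)\beta^{s-1}\zeta^s-\beta^{k^2}\zeta^{k^2}.$$
Then $P_0(0)=1$ and $P_0(1)=0$. Comparison with $(1-\zeta)/(1-\beta\zeta)$ gives $|P_0|\le2/(1+\beta)+2e^{-k}\le1+2/k$ on the unit circle.

For an integer $a\ge1$, the polynomial $\prod_iP_0(\zeta/\mu_i^a)$ annihilates the sequence $s\mapsto g(as)$. It has constant term 1, degree at most $k^3$, and modulus at most $e^2$ on the circle. By Parseval's identity and Cauchy–Schwarz,
$$|g(0)|^2\le e^4\sum_{s=1}^{k^3}|g(as)|^2.$$
Sum over $1\le a\le(T-1)/k^3$. There are at least $T/(2k^3)$ such values, and each time instant occurs at most $k^3$ times. ∎

### B. Proof of Lemma 1

The idea is to average shifted copies of the trajectory, using only shifts that nearly preserve the modes that have not yet decayed. We then correct the result so that it satisfies the dynamics exactly. Sequences in this proof are indexed by $\mathbb Z$.

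*Step 1: lossless coordinates.* Let $P\succ0$ solve the Riccati equation of the LQR, and let $R_P=D^\top D+B^\top PB\succ0$. Then
$$\|Hy\|^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_{R_P}^2.$$
With $\xi=P^{1/2}x$, $v^1=R_P^{1/2}(u-Kx)$ and $z=Hy$, the map $(\xi,v^1)\mapsto(\xi^+,z)$ is an isometry. Complete it to an orthogonal matrix by adding an input $v^2\in\mathbb R^{n_z-m}$. This defines a lossless system $U:v=(v^1,v^2)\mapsto z$ with poles $\lambda_i$. Trajectories of (1) correspond to $v^2=0$, and $|||U|||,|||U^*|||\le G$ by Property 1.

Extend the given signal $z=Hy$ by zero to $t<0$, and let $v=U^*z$. The backward recursion $\xi_t=A_0^\top\xi_{t+1}+C_0^\top z_t$ has a unique bounded solution. Hence $\xi_0=P^{1/2}x_0$, and $v^2(t)=0$ for $t\ge0$.

*Step 2: the averaging operator.* Let $F(\varphi)=\sum_lF_le^{\mathrm i\langle l,\varphi\rangle}\ge0$ be the Fejér kernel, with $F_l=\prod_{i=1}^r\max\{0,1-|l_{(i)}|/d\}$. For $r=0$ we have $F=1$. Let $\beta_j=\max\{0,1-\alpha_j/\eta\}$. Denote by $\mathbb E_j$ the expectation over integers $s\ge0$ with probabilities $\beta_j^sF(sw)/Z_j$, where
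$$Z_j=\sum_lF_l\operatorname{Re}\frac1{1-\beta_j\omega_l},\qquad\operatorname{Re}\frac1{1-\beta_j\omega_l}\ge\frac{1-\beta_j}{|1-\beta_j\omega_l|^2}>0.\tag{4}$$

We draw three consequences from (4).

- The term $l=0$ gives $Z_j\ge1/(1-\beta_j)$.
- We have $Z_j\mathbb E_js=\sum_lF_l\operatorname{Re}[\beta_j\omega_l/(1-\beta_j\omega_l)^2]$. Hence $\mathbb E_js\le\beta_j/(1-\beta_j)\le\eta/\alpha_j$.
- Each Fourier coefficient of $F(\varphi)\cos\varphi_{(i)}$ is at least $(1-1/d)F_l$. Hence $\mathbb E_j\cos(sw_{(i)})\ge1-1/d$, and $\mathbb E_j|1-e^{\mathrm isw_{(i)}}|\le\sqrt{2/d}\le\eta$.

Combining these with (2) and $|\lambda_i^s-\omega_l^s|\le s|\lambda_i-\omega_l|$ gives
$$\alpha_i\,\mathbb E_js\le\eta,\qquad\mathbb E_j|1-\lambda_i^s|\le2q\eta\qquad\text{for }j\le i.\tag{5}$$

For $1\le j\le n$, let $\mathcal A_j=\mathbb E_j\sigma^s$ and $\psi_j(t)=\rho_j^{\max\{t,0\}}$. Let $\mathcal A_0=I$ and $\mathcal A_{n+1}=0$, and let $\psi_0$ be the indicator of $t<0$. Define
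$$\mathcal A\doteq\psi_0+\sum_{j=1}^n(\psi_j-\psi_{j-1})\mathcal A_j=\sum_{j=0}^n\psi_j(\mathcal A_j-\mathcal A_{j+1}).$$
This operator is anticausal, has nonnegative entries, and acts as the identity on $t<0$. Its row sums are $\psi_n(t)\le1$. Each $\psi_j$ is nonincreasing, and for $j\ge1$ it is $\eta\alpha_j$-Lipschitz. So the sum of column $t\ge0$ is
$$\sum_{j=1}^n\mathbb E_j(\psi_j-\psi_{j-1})(t-s)\le\psi_n(t)+\sum_{j=1}^n\eta\alpha_j\mathbb E_js\le1+n\eta^2\le1+\delta.$$
The matrix in the lemma is the restriction of $\mathcal A$ to nonnegative times.

*Step 3: $\mathcal A$ nearly commutes with $U^*$.* Fix $i$, and let $\gamma=1-|\lambda_i|^2\le2\alpha_i$. Define
$$\Gamma=b_{\lambda_i}(\sigma)+\lambda_i=\gamma\sum_{s\ge1}\bar\lambda_i^{s-1}\sigma^s.$$
Since convolutions commute,
$$[\Gamma,\mathcal A]=\sum_{j=0}^n[\Gamma,\psi_j](\mathcal A_j-\mathcal A_{j+1}).$$
If $j\ge i$, then $|||[\Gamma,\psi_j]|||\le\eta\alpha_j\gamma\sum_ss|\lambda_i|^{s-1}\le2\eta$. The corresponding term has norm at most $4\eta$.

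If $j<i$, let $\Delta_s=\psi_j(\cdot-s)-\psi_j$. This sequence takes values in $[0,1]$ and sums to $s$. We have
$$[\Gamma,\psi_j](\sigma^s-I)=\Gamma(\sigma^s-I)\psi_j-\psi_j\Gamma(\sigma^s-I)+\sigma^s\Gamma\Delta_s.$$
Summing the absolute values of the coefficients gives $|||\Gamma(\sigma^s-I)|||\le\gamma s+2|1-\lambda_i^s|$. The coefficients of $\Gamma$ have 2-norm $\sqrt\gamma$, so Cauchy–Schwarz gives $|||\Gamma\Delta_s|||\le\sqrt{\gamma s}$. By (5), for $j'\in\{j,j+1\}$,
$$|||[\Gamma,\psi_j](\mathcal A_{j'}-I)|||\le2(2\eta+4q\eta)+\sqrt{2\eta}\le14q\sqrt\eta.$$

Thus $|||[\Gamma,\mathcal A]|||\le28(n+1)q\sqrt\eta$. Expand the commutator with $U^*$ over the $n$ factors of Property 1(ii). All partial products have norm at most $G$, so
$$|||[U^*,\mathcal A]|||\le28n(n+1)G^2q\sqrt\eta\le\frac{\delta}{2G}.\tag{6}$$

*Step 4: approximation by damped harmonics.* For $t\ge0$,
$$(\mathcal Az)(t)=\sum_{j=1}^n\Big(1-\frac{\psi_{j-1}(t)}{\psi_j(t)}\Big)\sum_l\frac{F_l\,\omega_l^{-t}}{(1-\beta_j)Z_j}\,\rho_j^tg_{jl}(t),\tag{7}$$
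where $g_{jl}(t)=(1-\beta_j)\sum_{s\ge0}\beta_j^s\omega_l^{t+s}z(t+s)$.

Fix $j$ and $l$, and interpolate $g=g_{jl}$ linearly. Let $b=1-\beta_j$ and $Y=\min\{\|z\|_\infty,\sqrt b\|z\|_2\}$. Then $\|g\|_\infty\le Y$. The identity $g(t)-g(t+1)=b(\omega_l^tz(t)-g(t+1))$ bounds the increments by $2b$ times $z$, in either norm. Hence
$$\|g(t)-g(t')\|\le2Y\sqrt{b|t-t'|}.$$

Define $f(a)=a\,g(\log a/\log\rho_j)$ on $(0,1]$, with $f(0)=0$. Since $b/|\log\rho_j|\le\eta^{-2}$, for $a'<a$ we obtain
$$\|f(a)-f(a')\|\le Y(a-a')+\frac{2Y}\eta a'\sqrt{\log(a/a')}\le\frac{3Y}\eta\sqrt{a-a'}.$$
The Bernstein polynomial of $f$ of degree $L$ has no constant term. By the binomial variance bound, it differs from $f(a)$ by at most $3Y\eta^{-1}(a/L)^{1/4}$.

Replace $\rho_j^tg_{jl}(t)=f(\rho_j^t)$ in (7) by this polynomial. Since $b\sum_t\rho_j^{t/2}\le2\eta^{-2}$, each replacement has error at most $5\eta^{-2}L^{-1/4}\|z\|_\bullet$, for $\bullet\in\{2,\infty\}$. Call the resulting sequence $\tilde z$, extended by zero to $t<0$. It is real, and on $t\ge0$ it is a combination of the sequences $\mu^t$ with $\mu\in\Sigma$. As $\sum_lF_l=d^r$,
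$$\|\tilde z-\mathcal Az\|_\bullet\le5nd^r\eta^{-2}L^{-1/4}\|z\|_\bullet\le\frac{\delta}{4G^2}\|z\|_\bullet.\tag{8}$$

*Step 5: correction.* Let $\Pi$ be the projection that keeps all of $v(t)$ for $t<0$ and only $v^2(t)$ for $t\ge0$. Set
$$\hat z=\tilde z+U\Pi U^*(z-\tilde z),\qquad\text{so that}\qquad U^*\hat z=\Pi v+(I-\Pi)U^*\tilde z.$$
The input $U^*\hat z$ equals $v$ on $t<0$, so it produces the same state $\xi_0$. Its second component vanishes on $t\ge0$. Therefore $\hat z=H\hat y$ on $t\ge0$, for a trajectory $\hat y$ of (1) that starts at $x_0$.

Because $U^*$ is anticausal, the first component of this input is a combination of the $\mu^t$, $\mu\in\Sigma$, on $t\ge0$. It drives the LQR loop, so $\chi(\sigma)\hat y=0$.

Finally, $\Pi(v-\mathcal Av)=0$, because $\mathcal A$ is the identity on $t<0$ and is anticausal, and $v^2=0$ on $t\ge0$. Hence
$$\hat z-\mathcal Az=(I-U\Pi U^*)(\tilde z-\mathcal Az)+U\Pi[\mathcal A,U^*]z.$$
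By (8) and (6), each term has norm at most $\frac\delta2\|z\|_\bullet$. ∎

### C. Proof of Lemma 2

We divide time into $n$ windows, one for each time scale. On each window we fit $f$ by polynomials multiplied by undamped harmonics, and we constrain a weighted $p$-norm of the fit.

*Step 1: location of the poles.* For each root $\mu$ of $\chi$, there are an index $i$ and a point $\omega\in\Omega\doteq\{\omega_l:l\in\{-d,\dots,d\}^r\}$ with $1-|\mu|\ge\eta\alpha_i$ and $|\mu-\omega|\le L\alpha_i$. If $|b_\mu(\zeta)|\le1/2$, then $|\zeta-\mu|\le2\min\{1-|\mu|,1-|\zeta|\}$. Thus every point $\zeta$ of the set $E$ in Property 2 satisfies, for some $i$ and $\omega\in\Omega$,
$$1-|\zeta|\ge\eta\alpha_i/3,\qquad|\zeta-\omega|\le3L\alpha_i.\tag{9}$$

*Step 2: parameters.* Let $\varepsilon_1=\varepsilon/(20(n+1))$. For an integer $M\ge2$, set $\nu=128L^2M^3$. Let $\mathcal W$ be the space of real sequences annihilated by $\prod_{\omega\in\Omega}(\sigma-\omega)^\nu$. Its dimension is $n_w\le\nu(2d+1)^r$.

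Let $p\ge2$ be the least power of two such that
$$(300\,n_p^6)^{1/p}\le1+\varepsilon_1,\qquad\text{where }n_p\doteq p\nu(2pd+1)^r.$$
Since $r\le n$, we have $p\le(n_zq/\varepsilon)^{O(1)}\log M$. We can therefore choose a moderate $M$ such that
$$\vartheta\doteq24\,n_w12^{n_v}e^{-\eta M/3}\le\frac{\varepsilon_1}{4p}.\tag{10}$$
For this choice $p\le(n_zq/\varepsilon)^{O(1)}$. The same bound holds for $d$, so $n_p$ is moderate.

Let $T_j$ be the power of two in $[M/\alpha_j,2M/\alpha_j)$. The windows start at $t_1=0$ and $t_{j+1}=t_j+T_j$.

*Step 3: the fit on window $j$.* Write $T=T_j$ and $\varrho=1-1/T$, so that $\varrho^{-T}\le4$. Let $\pi_j$ be the orthogonal projection onto $\mathcal W$ for the weights $\varrho^{2t}$, $t\ge0$. For $f\in\mathbb R\oplus\mathcal V$, let
$$h_j=\pi_j\sigma^{t_j}f,\qquad h_j^+=\pi_j\sigma^{t_j+1}f.$$
We claim that
$$\begin{aligned}|f(t_j+t)-h_j(t)|&\le\vartheta\|f\|_\infty,&&0\le t\le T,\\|h_j^+(t)-h_j(t+1)|&\le\vartheta\|f\|_\infty/T,&&0\le t<T.\end{aligned}\tag{11}$$
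The factor $1/T$ in the second line is what makes the bounds independent of the time scale.

Let $\Theta=\prod_{\omega\in\Omega}b_{\varrho\omega}^\nu$. On one-sided square-summable sequences, $\Theta(\sigma)^*$ is a causal isometry. Denote its impulse response by $\theta_s$. The orthogonal projection onto $\ker\Theta(\sigma)=\varrho^t\mathcal W$ is $I-\Theta(\sigma)^*\Theta(\sigma)$. With $g=\Theta(\varrho\sigma)\sigma^{t_j}f$, this gives
$$f(t_j+t)-h_j(t)=\sum_{s=0}^t\theta_s\varrho^{-s}g(t-s).$$
Applying the same formula to $\sigma f$ and subtracting,
$$h_j^+(t)-h_j(t+1)=\theta_{t+1}\varrho^{-t-1}g(0).$$
By Property 1, $\sum_s|\theta_s|\le3n_w$ and $|\theta_{t+1}|\le1-\varrho^{2n_w}\le2n_w/T$.

It remains to bound $g$. Let $\varphi(\zeta)=\Theta(\varrho\zeta)\zeta^{t_j}$, and let $\zeta$ satisfy (9). If $i<j$, then $|\varphi(\zeta)|\le|\zeta|^{T_i}\le e^{-\eta M/3}$. If $i\ge j$, then $|\zeta-\omega|\le6LM/T$ and
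$$1-|b_{\varrho\omega}(\varrho\zeta)|^2=\frac{(1-\varrho^2)(1-\varrho^2|\zeta|^2)}{|1-\varrho^2\bar\omega\zeta|^2}\ge\frac1{(8LM)^2},$$
so $|\varphi(\zeta)|\le e^{-M}$.

Let $f_\infty$ be the limit of $f$. Since $\varphi(1)=0$, we can apply Property 2 to $f-f_\infty$, whose norm is at most $2\|f\|_\infty$. This gives $\|g\|_\infty\le2\cdot12^{n_v}e^{-\eta M/3}\|f\|_\infty$ and proves (11). The same argument with $\varphi(\zeta)=\zeta^{t_{n+1}}$ gives
$$|f(t_{n+1})-f_\infty|\le\vartheta\|f\|_\infty.\tag{12}$$

*Step 4: the norm.* On window $j$, let $a_t=\varrho^{T-1-t}/T$ for $0\le t<T$. These weights lie in $[1/(eT),1/T]$. With $c_j=1-4j\varepsilon_1\ge1/2$, define
$$|h|_j\doteq\Big(\sum_{t=0}^{T-1}a_th(t)^p\Big)^{1/p},\qquad\mathcal N(f)\doteq\max\Big\{\frac{|h_1|_1}{c_1},\dots,\frac{|h_n|_n}{c_n},\frac{|f_\infty|}{c_{n+1}}\Big\}.$$
By (11), $\mathcal N(f)\le(1+\vartheta)\|f\|_\infty/c_{n+1}\le(1+\varepsilon/2)\|f\|_\infty$. For $h\in\mathcal W$, Property 3 applies to $h^{p/2}$ with $k\le n_p$. It gives
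$$|h(0)|\le(1+\varepsilon_1)|h|_j.\tag{13}$$

Suppose that $\mathcal N(f)\le1$ and $\|f\|_\infty\le2$. By (11)–(13), $|f(t_j)|\le c_j+2\varepsilon_1$ for all $j\le n+1$. In particular $|f(0)|\le1$. Using (11) again,
$$|h_j(T)|\le c_{j+1}+3\varepsilon_1\le c_j(1-\varepsilon_1).\tag{14}$$
Since $a_{t-1}=\varrho a_t$ and $a_{T-1}=1/T$,
$$|\sigma h_j|_j^p\le\varrho|h_j|_j^p+h_j(T)^p/T\le c_j^p(1-\varepsilon_1/T).$$
It follows from (10) and (11) that
$$|h_j^+|_j\le c_j-\frac{\varepsilon_1}{2pT}+\frac{2\vartheta}T\le c_j.$$
Hence $\mathcal N(\sigma f)\le1$.

We now remove the assumption on $\|f\|_\infty$. Scale any $f\ne0$ so that $\max\{\mathcal N(f),\|f\|_\infty/2\}=1$. By induction, the previous paragraph applies to every $\sigma^tf$, so $\|f\|_\infty\le1$. The normalization then forces $\mathcal N(f)=1$. Therefore $\|f\|_\infty\le\mathcal N(f)$ and $\mathcal N(\sigma f)\le\mathcal N(f)$.

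*Step 5: the size.* The sequences $h^p$ with $h\in\mathcal W$ span a space of dimension at most $n_p$. By Carathéodory's theorem, the functional $g\mapsto\sum_ta_tg(t)$ coincides on this space with a nonnegative combination of at most $n_p$ point evaluations. So $|h_j|_j^p$ is exactly a sum of at most $n_p$ $p$-th powers of linear forms in $f$. Each power is described by $\log_2p$ constraints of the form $s^2\le s'$. The total size is moderate.

*Step 6: the case $r=0$.* Here $\mathcal W$ consists of the polynomials of degree less than $\nu$. Let $J_0$ be the least power of two with $J_0\ge48\nu^4/\varepsilon_1$, and set $J=\min\{T,J_0\}$ and $\Delta=T/J$. Replace $|h|_j$ by
$$\max_{0\le a<J}\frac{|h(a\Delta)|}{1-a\varepsilon_1/J}.$$
The bound $\mathcal N(f)\le(1+\varepsilon/2)\|f\|_\infty$ and inequalities (13) and (14) remain valid. Only $|h_j^+|_j\le c_j$ needs a new proof.

By the constraints and (14), the linear interpolant of $h_j$ on $[a\Delta,(a+1)\Delta]$ has modulus at most $c_j(1-a\varepsilon_1/J)-\varepsilon_1/(2T)$ at the point $a\Delta+1$. If $\Delta=1$, there is no interpolation error.

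Otherwise $J=J_0$ and $T\ge2\nu^2$. By (11), $|h_j|\le3$ at the integers of $[0,T]$. Markov's inequality then gives $|h_j|\le6$ and $|h_j''|\le24\nu^4/T^2$ on the whole interval. The interpolation error is thus at most $12\nu^4/(JT)\le\varepsilon_1/(4T)$.

In both cases, (11) adds at most $2\vartheta/T\le\varepsilon_1/(4T)$. Hence $|h_j^+|_j\le c_j$. ∎

### D. Proofs of Theorems 1 and 2

By Lemma 2, a trajectory in $\mathcal Z_{\varepsilon/2}$ of the form $y_e+\hat y$, with $y_e\in\mathcal S_\varepsilon$ and the components of $\hat y$ in $\mathcal V$, gives a feasible point of (3). Its first $N$ steps are the prediction, and the rest is the artificial reference.

LQR trajectories have their components in $\mathcal V$. Hence there are $\delta_0,C_0>0$ with the following property:

**(L)** If $y_e\in\mathcal S_\varepsilon$ and $\|x-x_e\|\le\delta_0$, then (3) has a feasible point of cost at most $C_0\|x-x_e\|^2+V_O(y_e)$.

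Also, the set of all feasible points of (3), with $x$ left free, is compact. The cost is strictly convex, so the solution exists and is unique.

*Proof of Theorem 1.* We follow the usual argument for artificial references [1], [2]. Let $W(x)$ be the optimal value minus $V_O(y^\circ)$, and let $y_e$ be the optimal steady state. Shift the optimal trajectory by one step and keep $y_e$. By Lemma 2, the result is feasible at the successor state, for any set-point. For a constant set-point, it gives
$$W(x^+)\le W(x)-\|(x,u)-y_e\|_*^2.\tag{15}$$

Let $O=V_O(y_e)-V_O(y^\circ)$. By strong convexity, $O\ge C_1\|y_e-y^\circ\|^2$ for some $C_1>0$. Since $W(x)\ge\|x-x_e\|_Q^2+O$, the function $W$ is bounded below by a positive multiple of $\|x-x^\circ\|^2$. By (L) and compactness, it is also bounded above on $\mathcal F$ by such a multiple.

Fix $\theta\in(0,1]$ with $\theta\operatorname{diam}\mathcal S_\varepsilon\le\delta_0/2$ and $4C_0\theta\le C_1$. If $\|x-x_e\|\le\delta_0/2$, apply (L) to the steady state $y_e+\theta(y^\circ-y_e)$. This gives
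$$\begin{aligned}W(x)&\le2C_0\|x-x_e\|^2+2C_0\theta^2\|y_e-y^\circ\|^2+(1-\theta)O\\&\le2C_0\|x-x_e\|^2+(1-\theta/2)W(x).\end{aligned}$$
So $W(x)$ is at most a constant times $\|x-x_e\|^2$. If $\|x-x_e\|>\delta_0/2$, the same holds because $W$ is bounded. By (15), $W$ decreases geometrically along the closed loop. ∎

*Proof of Theorem 2.* Claim (i) follows from Lemma 2 and the fact that $n_v$ is moderate.

For (ii), Theorem 1 shows that $\mathcal F$ is control invariant, so $\mathcal F\subseteq\mathcal X_0$. Now let $y$ be a trajectory in $\mathcal Z_\varepsilon$, take any $y_e\in\mathcal S_\varepsilon$, and apply Lemma 1 to $y-y_e$. At each time, $y_e+\mathcal A(y-y_e)$ is a convex combination of points of $\mathcal Z_\varepsilon$. Since $\delta\|H(y-y_e)\|_\infty\le2\delta\sqrt{n_z}=\varepsilon/2$, the trajectory $y_e+\hat y$ lies in $\mathcal Z_{\varepsilon/2}$. It is therefore feasible, and $\mathcal X_\varepsilon\subseteq\mathcal F$.

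For (iii), assume $J_\varepsilon(x_0)<\infty$ and use this construction with $y_e=y_r$. By Schur's test, $\mathcal A$ has induced 2-norm at most $\sqrt{1+\delta}$. Lemma 1 then gives
$$W(x_0)\le\big(\sqrt{1+\delta}+\delta\sqrt\kappa\big)^2J_\varepsilon(x_0)\le(1+\varepsilon\sqrt\kappa/2)^2J_\varepsilon(x_0).$$

This feasible point has zero offset cost. By compactness, $W(x_k)\le W(x_0)\le\bar J$ for a constant $\bar J$ independent of $\tau$, $x_0$ and $y_r$. Together with (L), this yields a constant $C_2$, also independent of them, such that the optimal steady state $y_{e,k}$ at time $k$ satisfies
$$\tau\|y_{e,k}-y_r\|_*^2\le W(x_k)\le C_2\|y_k-y_r\|_*^2.$$
Thus $\|y_k-y_{e,k}\|_*\ge(1-\sqrt{C_2/\tau})\|y_k-y_r\|_*$. For $\tau>C_2$, summing (15) bounds the closed-loop cost by $W(x_0)/(1-\sqrt{C_2/\tau})^2$. The claim follows for all large $\tau$. ∎

### E. Proof of Theorem 3

We use the following result of Braun, Fiorini, Pokutta and Steurer [14]. Consider a nonnegative matrix indexed by $a,b\in\{0,1\}^\ell$ whose entries equal 3 when $\langle a,b\rangle=0$ and 2 when $\langle a,b\rangle=1$. Its nonnegative rank is $2^{\Omega(\ell)}$. Lower bounds for exact second order cone descriptions of the related correlation polytope are given in [18].

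*Step 1: the system.* We encode bits in residues modulo primes, as in [17]. Let $\nu=2^s\ge r$ be large, and choose distinct primes $P_1,\dots,P_r\in[\nu,\nu^2]$. Set $\ell=rs$, $\varepsilon=1/(2\ell^2+1)$ and $T=\prod_iP_i$.

The state consists of arrays $x_{ij}\in\mathbb R^{P_i\times P_j}$ for $1\le i,j\le r$. The matrix $A$ shifts both indices of every array cyclically and multiplies by $1-h$, where $h\in(0,1)$ satisfies $(1-h)^{-T}\le1+\varepsilon$. We take $m=1$ and $B=0$. Define
$$f_x(t)=\sum_{i,j}x_{ij}(t\bmod P_i,\ t\bmod P_j).$$
The constraints are $|f_x(0)|\le1$, $|u|\le1$, and a common large bound on the entries of the state. From the initial state $x$, the first constrained signal equals $(1-h)^tf_x(t)$ at time $t$.

The LQR poles are the eigenvalues of $A$. They satisfy Definition 1 with $w_{(i)}=2\pi/P_i$ and $q=\nu^2$. Moreover, $n_zq/\varepsilon\le\nu^{13}$.

Let $b(t)\in\{0,1\}^\ell$ list the last $s$ binary digits of each residue $t\bmod P_i$. By the Chinese remainder theorem, every $b$ equals $b(t_b)$ for some $0\le t_b<T$. A product of two bits depends on at most two residues. Hence, for each $a\in\{0,1\}^\ell$, there is a state $x^a$ with
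$$f_{x^a}(t)=(1-\varepsilon)\big[1-(1-\langle a,b(t)\rangle)^2/\ell^2\big].$$
If the state bound is large enough, all the $x^a$ belong to $\mathcal X_\varepsilon$.

The affine function $g_b(x)=(1+\varepsilon-f_x(t_b))/(2\varepsilon)$ is nonnegative on $\mathcal X_0$. Since $1-\varepsilon=2\varepsilon\ell^2$,
$$g_b(x^a)=1+(1-\langle a,b\rangle)^2\le\ell^2.\tag{16}$$

*Step 2: factorization.* Suppose that $\mathcal Y$ is described by an SOCP. By splitting its cones, we may assume that the description consists of affine equations and $k$ cone constraints of dimension at most three, where $k$ is at most a constant times the size [16].

Replace each cone by its smallest face containing the values attained on the feasible set. Some feasible point then lies in the relative interiors of all these faces, so conic duality applies, as in [15]. On the feasible set, it expresses $g_b$ as a nonnegative constant plus $k$ nonnegative terms, each linear in the argument of one cone. Evaluate this identity at a feasible lift of each $x^a$. It shows that the matrix (16) is a sum of $k+1$ nonnegative matrices of rank at most three, with entries at most $\ell^2$.

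*Step 3: discretization.* Let $\beta=1/(k+1)$ and consider one of these matrices. Choose a basis $R_i$ of maximal volume among its rows. Every row is then a combination of the $R_i$ with coefficients in $[-1,1]$. Divide the cube of coefficients into cells of side $\beta/(3\ell^2)$, and pick one row from each occupied cell.

Let $\mathbf 1$ be the row of ones. Any row plus $\beta\mathbf 1$ equals its representative plus a convex combination of the at most eight nonnegative rows
$$\beta\mathbf 1+\frac\beta{3\ell^2}\sum_i\pm R_i.$$
Adding $\beta$ to all entries therefore gives a matrix of nonnegative rank at most $(6\ell^2(k+1))^3+8$.

Summing over the $k+1$ matrices, the matrix $2+(1-\langle a,b\rangle)^2$ has nonnegative rank $O(\ell^6(k+1)^4)$. By [14], for large $\nu$,
$$k\ge2^{\Omega(\ell)}=\nu^{\Omega(r)}\ge(n_zq/\varepsilon)^{\Omega(r)}.\qquad∎$$

## References

[1] P. Krupa, D. Limon, and T. Alamo, "Harmonic based model predictive control for set-point tracking," *IEEE Trans. Autom. Control*, doi:10.1109/TAC.2020.3047579.

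[2] D. Limon, I. Alvarado, T. Alamo, and E. F. Camacho, "MPC for tracking piecewise constant references for constrained linear systems," *Automatica*, vol. 44, 2008.

[3] P. Krupa, J. Köhler, A. Ferramosca, I. Alvarado, M. N. Zeilinger, T. Alamo, and D. Limon, "Model predictive control for tracking using artificial references: Fundamentals, recent results and practical implementation," arXiv:2406.06157.

[4] M. Rungger and P. Tabuada, "Computing robust controlled invariant sets of linear systems," arXiv:1601.00416.

[5] M. Fiacchini and M. Alamir, "Computing control invariant sets in high dimension is easy," arXiv:1810.10372.

[6] T. Anevlavis, Z. Liu, N. Ozay, and P. Tabuada, "Controlled invariant sets: Implicit closed-form representations and applications," arXiv:2107.08566.

[7] B. Houska, M. A. Müller, and M. E. Villanueva, "Polyhedral control design: Theory and methods," arXiv:2412.13082.

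[8] M. E. Villanueva and B. Houska, "Verifying control invariance of H-polytopes is coNP-complete," arXiv:2610.36773.

[9] M. Muehlebach and R. D'Andrea, "On the approximation of constrained linear quadratic regulator problems and their application to model predictive control – Supplementary notes," arXiv:1803.05510. See also arXiv:1608.08823.

[10] V. P. Potapov, "The multiplicative structure of J-contractive matrix functions," *Trudy Moskov. Mat. Obshch.*, vol. 4, 1955.

[11] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems Control Lett.*, vol. 9, 1987.

[12] A. Barvinok, "Approximating a norm by a polynomial," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1807, 2003.

[13] X. Chen, D. M. Kane, E. Price, and Z. Song, "Fourier-sparse interpolation without a frequency gap," in *Proc. FOCS*, 2016.

[14] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, "Approximation limits of linear programs (beyond hierarchies)," *Math. Oper. Res.*, vol. 40, 2015.

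[15] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, 2013.

[16] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, vol. 26, 2001.

[17] V. D. Blondel and N. Portier, "The presence of a zero in an integer linear recurrent sequence is NP-hard to decide," *Linear Algebra Appl.*, vols. 351–352, 2002.

[18] H. Fawzi and P. A. Parrilo, "Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity," arXiv:1311.2571.
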